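# Queue or lounge: when a few rational customers take over the lounge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the M/M/1 queue with a lounge of Sultana, Agarwal and Kavitha, pessimistic customers enter the lounge when the queue is longer than $A$ and the lounge holds fewer than $B$ people. At high load they hardly use it. We ask whether this survives when a fraction $p$ of the customers is fully rational. We assume $B>0$ and that an idle server recalls a lounge occupant uniformly at random. At every such load and for every $p>0$, we determine exactly which maximal lounge occupancies occur in symmetric equilibrium.

We then let $\rho\to1$ with $A$ and $B$ fixed and $p\gg1-\rho$, and find two phase transitions whose locations do not depend on $p$. For $B<1/2$, every equilibrium uses fewer than $(1-2B)^{-2}$ seats, and this bound is sharp. For $B>1/2$, the pessimists are crowded out of the lounge in every equilibrium, and some equilibrium has mean occupancy of order $p/(1-\rho)$. For $B>1$, every equilibrium has mean occupancy of that order.

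## I. Introduction

Since Naor [2], a large literature has studied customers who decide for themselves whether and how to wait; see [3]. One such decision is whether to wait away from the line, at the risk of being overtaken. It appears in retrial models such as [5]. It also appears in the virtual queue of Engel and Hassin [6], whose customers see at most the length of the physical queue. Juneja and Manjunath [7] consider customers who start in a lounge and decide about moving to the queue. In the related priority-purchase game, Hassin and Haviv [4] showed that customers follow the crowd, so that several threshold equilibria can coexist.

Sultana, Agarwal and Kavitha [1] let each arrival observe both the queue and the lounge. Their customers use fluid estimates and expect the worst, and we call them *pessimists*. A pessimist follows a rule with two explicit thresholds, $A$ and $B$. A main conclusion of [1] is that at high load the customers want only a very small lounge, and so does the operator.

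That paper ends by proposing to study how non-rational customers affect rational ones. We ask the converse question: *what do a few rational customers do to a lounge used by pessimists?* Sophisticated agents are known to have a disproportionate effect in static congestion games [8], and mixed populations have recently been studied in mean-field models [9], [10]. We know of no earlier description of the equilibria of the system in [1], even when all customers are rational.

The answer is governed by the pessimists' own constant $B$. For $B>0$, uniformly random recall, and a fraction $p>0$ of rational customers, we prove the following.

(i) The maximal lounge occupancies of the symmetric equilibria form an interval of integers, and we identify both of its ends (Theorem 2). If $B<1/2$, they are all below $(1-2B)^{-2}$ (Corollary 1).

(ii) Let $\rho\to1$ with $A,B$ fixed and $p/(1-\rho)\to\infty$. The mean occupancy has order $p/(1-\rho)$ in some equilibrium exactly when $B>1/2$, and in all equilibria exactly when $B>1$ (Theorems 3 and 4).

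(iii) In the same limit, if $B>1/2$, the mean number of pessimists in the lounge tends to zero in every equilibrium, even when $p\to0$ (Theorem 4).

We use the standard lattice method for games with complementarities [11], [12]. The idea that a fluctuating state spreads behaviour by contagion, with a marginal player facing even odds, comes from Frankel and Pauzner [13] and Burdzy, Frankel and Pauzner [14]. Here the fluctuating state is the queue itself, and the argument must be carried through an unbounded number of seats.

## II. Queueing system with a lounge and two types of customers

Customers arrive as a Poisson process of rate $\lambda$. A single exponential server of rate $\mu$ serves the queue in first-come, first-served order. An arrival who finds the server busy joins either the queue or the lounge. Each lounge occupant has an exponential clock of rate $\nu$ and moves to the end of the queue when it rings. Waiting costs $\alpha$ per unit time in the queue and $\beta\in(0,\alpha)$ in the lounge.

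Let $Q$ be the queue length, including the customer in service, and let $L$ be the lounge occupancy. Put $N=Q+L$ and $\rho=\lambda/\mu$. By [1, Theorem 1], a pessimist enters the lounge if and only if $Q>A$ and $L<B$, where
$$A=\frac{\mu\beta}{\alpha\nu},\qquad B=\frac{\mu-\lambda}{\nu}-A .$$
We do not round these constants. We assume the following throughout.

**A.1** When the queue empties and the lounge is occupied, a uniformly chosen occupant is recalled to the server.

**A.2** $B>0$, that is, $\rho<1-\beta/\alpha$.

**A.3** Each customer is independently rational with probability $p\in(0,1]$, and is otherwise a pessimist. The two types have the same costs and clocks.

Recall is assumed in [1] without a rule for who is called. The uniform rule amounts to calling the occupant whose clock would ring first. Assumption A.2 says that the pessimists use the lounge at all.

By A.1, $N$ is the number in an ordinary M/M/1 queue, so its stationary law is geometric. We write
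$$K=\lceil B\rceil,\qquad a=\lambda/\nu,\qquad k=pa,\qquad y=A+B .$$
Thus $\mu/\nu=a+y$, and pessimists alone never fill more than $K$ seats.

## III. Decisions of rational customers

An arrival who sees $Q=n-m\ge1$ and $L=m-1$ is said to be *offered seat $m$ at level $n$*. If she accepts, the state becomes $(N,L)=(n,m)$.

A *strategy* $\sigma$ gives the probability $\sigma(n,m)$ that a rational customer accepts, for $1\le m<n$. An arbitrary arrival then accepts with probability
$$q(n,m)=p\,\sigma(n,m)+(1-p)\mathbf 1\{n-m>A,\ m\le K\}.$$
A *threshold* is a function $b$ of $n$, identified with the strategy $\mathbf 1\{m\le b(n)\}$. Strategies are ordered pointwise.

Let $\Gamma_\sigma(n,m)$ be the expected saving from accepting, in units of $\alpha/\mu$, when the other rational customers use $\sigma$. We call $\sigma$ an *equilibrium* if $\sigma=1$ wherever $\Gamma_\sigma>0$ and $\sigma=0$ wherever $\Gamma_\sigma<0$. As in [15], this is required at every state. The *size* of an equilibrium is the largest value that $L$ can reach from the empty system.

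### A. The value of a seat

Tag a customer who accepts at $(n,m)$. Let $T$ be her clock, and let $\tau\le T$ be the time she leaves the lounge. She is counted in $L(\tau-)$.

**Lemma 1.** *We have $\Gamma_\sigma(n,m)=V_\sigma(n,m)-m$, where*
$$V_\sigma(n,m)=E\,[\,B\nu\tau+L(\tau-)\,]\in[0,n].$$
*Moreover,*
$$\tfrac{m+1}{2}\le E\,L(\tau-)\le\tfrac{m+1}{2}+a. \tag{1}$$

*Proof.* Joining the queue directly costs $n-m$. Whether she leaves the lounge by her clock or by recall, she has $N(\tau)-L(\tau-)$ customers ahead of her. The server is busy until $\tau$, so $E\,N(\tau)=n-y\nu E\tau$. The lounge therefore costs
$$E[A\nu\tau+N(\tau)-L(\tau-)]=n-V_\sigma(n,m),$$
and this cost is nonnegative.

By symmetry, each of the $m-1$ earlier occupants outstays her with probability $1/2$. At most $\lambda ET=a$ customers arrive on average during her stay. This gives (1). ∎

Define
$$\Delta f(n,m)=f(n,m)-f(n,m-1),\qquad \mathcal Df(n,m)=(m-1)f(n,m-1)-mf(n,m).$$
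Conditioning on the first event shows that $V=V_\sigma$ satisfies
$$\begin{aligned}0={}&B+a\big[V(n+1,m)-V(n,m)+q(n+1,m+1)\,\Delta V(n+1,m+1)\big]\\&+(a+y)\big[V(n-1,m)-V(n,m)\big]+m+\mathcal DV(n,m).\end{aligned}\tag{2}$$
Recall enters through the convention $V(m,m)=1+\frac{m-1}{m}V(m,m-1)$.

We also use a *free system*, which describes a very long queue. There $N$ is a random walk on $\mathbb Z$ with rates $\lambda$ up and $\mu$ down, nobody is recalled, and pessimists accept exactly the seats $m\le K$. Write $L_T=L(T-)$, and let $W_\sigma(n,m)=E\,L_T$ in the free system. Then $W_\sigma$ obeys the bounds (1), and it solves (2) with the term $B$ removed.

The tagged chains below are stopped at rate at least $\nu$, and $m$ rises only at arrivals. Dynkin's formula therefore applies to any function that grows at most linearly in $m$, uniformly in $n$.

**Lemma 2.** *Let $b$ be a threshold. Then $0\le\Delta V_b\le1$. If $\sigma\ge b$ then $V_\sigma\ge V_b$, and if $\sigma\le b$ then $V_\sigma\le V_b$. The same statements hold for $W$.*

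*Proof.* Let $u=\Delta V_b$. Subtracting (2) at $m-1$ from (2) at $m$ gives, for $2\le m<n$,
$$\begin{aligned}(\lambda+\mu+m\nu)\,u(n,m)={}&\nu+\lambda\big(1-q(n+1,m)\big)u(n+1,m)+\lambda q(n+1,m+1)\,u(n+1,m+1)\\&+\mu\,u(n-1,m)+(m-2)\nu\,u(n,m-1).\end{aligned}$$
Since $q$ is nonincreasing in $m$, the coefficients of $u$ on the right sum to at most $\lambda+\mu+(m-2)\nu$. Hence $u$ is the expected terminal reward of a Markov chain that stops at rate $\nu$ with reward $1$, and at rate at least $\nu$ with reward $0$. The chain also stops on the diagonal, with reward $u(m,m)=1-V_b(m,m-1)/m$. This lies in $[0,1]$ by Lemma 1. So $0\le u\le1$.

Dynkin's formula for $V_b$ under $\sigma$ gives
$$V_\sigma-V_b=E_\sigma\int_0^\tau p\lambda\,\big[(\sigma-\mathbf 1\{m\le b(n)\})\,u\big]\big(N(t)+1,L(t)+1\big)\,dt ,$$
which proves the comparisons. The proof for $W$ is the same, with no diagonal. ∎

### B. Decision rule in equilibrium

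**Theorem 1 [Extreme equilibria].** *There are a least and a greatest equilibrium, and both are thresholds.*

*Proof.* Put $\Phi(b)=\mathbf 1\{\Gamma_b>0\}$ and $\Phi^+(b)=\mathbf 1\{\Gamma_b\ge0\}$. By Lemma 2, both are increasing self-maps of the complete lattice of threshold strategies. Their fixed points are equilibria.

Tarski's theorem [11] states that an increasing self-map $F$ of a complete lattice has a least and a greatest fixed point. The first lies below every $b$ with $F(b)\le b$, and the second lies above every $b$ with $F(b)\ge b$.

By Lemma 2, every equilibrium $\sigma$ satisfies
$$\sigma\ge b\ \Longrightarrow\ \sigma\ge\Phi(b). \tag{3}$$
Let $b$ be the largest threshold below $\sigma$. Then (3) gives $\Phi(b)\le b$, so the least fixed point of $\Phi$ lies below $\sigma$. Symmetrically, the greatest fixed point of $\Phi^+$ lies above $\sigma$. ∎

Applying Tarski's theorem to an interval of the lattice also gives:
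$$b\le b',\ \ \Phi(b)\ge b,\ \ \Phi(b')\le b'\quad\Longrightarrow\quad\text{a threshold equilibrium lies between } b \text{ and } b'. \tag{4}$$

## IV. Analysis

### A. Vacancies left behind

In the free system, the saving from seat $m$ is $B-E[m-L_T]$. So a customer weighs $B$ against the expected drop in occupancy during her stay. Three cases matter.

For $M\ge K$, let $W_M(m)$ correspond to the constant threshold $M$; it does not depend on $n$. For $M>K$, let $s_M(n)=M-\mathbf 1\{n<0\}$ be the *step* threshold. Define
$$d_M=M-W_M(M),\qquad e_M=M+1-W_M(M+1),\qquad \delta_M=M-W_{s_M}(0,M),$$
and put $\delta_K=0$. Thus $e_M$ concerns a customer who takes a seat that nobody else would take. The constant $\delta_M$ concerns a customer who takes seat $M$ at the lowest level at which others would take it.

Conditioning on the first clock to ring gives
$$e_M=\frac{M}{M+1}(1+d_M). \tag{5}$$
Balancing the flows into and out of $\{L\le m\}$ gives
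$$d_M=\frac{\sum_{m\le M}(M-m)w_m}{\sum_{m\le M}w_m},\qquad w_1=1,\qquad m\,w_{m+1}=a_{m+1}w_m+\sum_{j\le m}w_j,$$
where $a_m=a$ for $m\le K$ and $a_m=k$ otherwise.

Both $d_M$ and $\delta_M$ are means of $I_T$, where $I=M-L$ counts vacancies and starts from $0$. At a given $(n,i)$, the rate $(M-1-i)\nu$ at which $I$ rises increases with $M$. The probability that an arrival lowers $I$ does not increase with $M$. Since $I$ moves by unit steps, the chains for $M$ and $M+1$ can be coupled, with the same $N$, so that they never cross.

Hence $d_M$, $e_M$ and $\delta_M$ are nondecreasing in $M$. By Lemma 2 and (1),
$$d_M\le\delta_M\ \ (M>K),\qquad d_M\le e_M\le M/2,\qquad d_M\to\infty\ \ (M\to\infty).$$
Starting at a higher level is equivalent to raising the step threshold, so Lemma 2 also gives
$$M-W_{s_M}(n,M)\le\delta_M\qquad(n\ge0). \tag{6}$$

### B. Comparison with the free system

Let $z$ be the probability that the free walk falls one below its starting point before $T$. It is the root in $(0,1)$ of $a(1-z)^2+y(1-z)=z$.

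**Lemma 3.** *Let $M\ge\max(K,m)$, and let $R\ge1$ be an integer with $n-R\ge M+A+1$. Let $b$ be a threshold and $b'$ a threshold of the free system, both at most $M$, with $b\ge b'$ on $[n-R,\infty)$. Then*
$$V_b(n,m)\ge B+W_{b'}(n,m)-(B+M)z^R .$$

*Proof.* Extend $b$ by zero to $\mathbb Z$. Until $N$ reaches $n-R$ we have $Q\ge A+2$. Up to that time, the actual system under $b$ coincides with the free system under $\max(b,b')$. The level $n-R$ is reached before $T$ with probability $z^R$. Given that event, the two final occupancies differ by at most $M$, and $\nu(T-\tau)$ has mean at most $1$. Finally, $W_{\max(b,b')}\ge W_{b'}$ by Lemma 2. ∎

The opposite comparison must also hold when the queue is short, where a recall could spare the tagged customer a loss. The next lemma controls this effect with no error term.

**Lemma 4.** *Let $b\ge K$ be a bounded threshold of the free system. Suppose that $\theta\ge B$ and that $b(n)-W_b(n,b(n))\le\theta$ for all $n\in\mathbb Z$. Then $V_\sigma<W_b+\theta$ at every state, for every strategy $\sigma\le b$ of the actual system.*

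*Proof.* Write $W=W_b$ and $\psi(n,m)=m+\mathcal DW(n,m)$. We first show that $\psi<\theta$.

The two types of customers have scaled arrival rates $k_1=k$ and $k_2=a-k$, and thresholds $b^1=b$ and $b^2\equiv K$. Let $P_jf(n,m)=f\big(n+1,\,m+\mathbf 1\{m<b^j(n+1)\}\big)$. The equation for $W$ reads
$$\sum_jk_j(P_jW-W)(n,m)+(a+y)\big[W(n-1,m)-W(n,m)\big]+\psi(n,m)=0 .$$
Applying $\mathcal D$ gives
$$\sum_jk_j\big[m+\mathcal DP_jW-\psi\big](n,m)+(a+y)\big[\psi(n-1,m)-\psi(n,m)\big]+\mathcal D\psi(n,m)=0 . \tag{7}$$
Direct substitution shows that
$$m+\mathcal DP_jW(n,m)=\begin{cases}\psi(n+1,m+1)+\Delta W(n+1,m+1)-1,&m<b^j(n+1),\\ m-W(n+1,m),&m=b^j(n+1),\\ \psi(n+1,m),&m>b^j(n+1).\end{cases}$$
Since $\Delta W\le1$, the first expression is at most $\psi(n+1,m+1)$. The second is at most $\theta$, because $m-W(n+1,m)$ is nondecreasing in $m$ and $b^j\le b$.

Now stop the free chain with reward $\theta$ when a type-$j$ arrival finds $m=b^j(n+1)$, and with reward $0$ at time $T$. By (7) and Dynkin's formula, $\psi$ is at most the expected reward. The reward is $0$ with positive probability, so $\psi<\theta$.

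Substitute $W+\theta$ for $V$ on the right side of (2) under $\sigma$, using the recall convention on the diagonal. With $q_b$ the acceptance probability in the free system, the result is
$$(B-\theta)+a\big[(q-q_b)\Delta W\big](n+1,m+1)+(a+y)\,\frac{\psi(m,m)-\theta}{m}\,\mathbf 1\{n=m+1\}.$$
All three terms are nonpositive. The last is negative on $\{n=m+1\}$, which is reached with positive probability from every state. Dynkin's formula gives $V_\sigma<W+\theta$. ∎

### C. Equilibrium sizes

**Theorem 2 [Sizes of the lounge].** *Assume A.1–A.3, and define*
$$M_-=\min\{M\ge K: e_M\ge B\},\qquad M_+=\max\{M\ge K:\delta_M<B\}.$$
*Then $2B\le M_-\le M_+<\infty$, and the set of sizes of equilibria is exactly $\{M_-,\dots,M_+\}$. Each of these sizes is attained by a threshold equilibrium. The least equilibrium has size $M_-$, and the greatest has size $M_+$.*

*Proof.* The bounds $2B\le M_-$ and $M_+<\infty$ follow from Section IV-A. Let $\sigma$ be an equilibrium.

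*Step 1: the size is at least $M_-$.* We show by induction on $m\le M_-$ that $\sigma(n,m)=1$ for all large $n$. If this holds for the lower seats, then $\sigma$ lies above the threshold $(m-1)\mathbf 1\{n\ge n_0\}$ for some $n_0$. Lemmas 2 and 3, with $b'\equiv m-1$ and $R\to\infty$, give
$$\liminf_{n\to\infty}\Gamma_\sigma(n,m)\ge\begin{cases}B-(m-1)/2,&m\le K,\\ B-e_{m-1},&K<m\le M_-.\end{cases}$$
The first line uses (1). Both bounds are positive, which completes the induction. A long enough run of arrivals therefore brings $L$ to $M_-$.

*Step 2: the size is at most $M_+$.* By Lemma 1, $\Gamma_\sigma(n,m)\le B+a-(m-1)/2$. So there is a highest seat $M$ that rational customers accept with positive probability. If $M\le K$, there is nothing to prove.

Otherwise, let $n^*$ be the lowest level with $\sigma(n^*,M)>0$, and put $b(n)=s_M(n-n^*)$. Then $\sigma\le b$. For $n\ge n^*$, we have $b(n)-W_b(n,b(n))\le\delta_M$ by (6). For $n<n^*$, the same quantity is at most $d_{M-1}\le\delta_M$ by Lemma 2.

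Suppose that $\delta_M\ge B$. Lemma 4 with $\theta=\delta_M$ gives
$$\Gamma_\sigma(n^*,M)<W_b(n^*,M)+\delta_M-M=0,$$
which contradicts $\sigma(n^*,M)>0$. Hence $M\le M_+$. Since an equilibrium exists, Steps 1 and 2 also show that $M_-\le M_+$.

*Step 3: every size in between occurs.* Let $M_-\le M\le M_+$. Apply Lemma 4 to the constant threshold $M$, with $\theta=e_M\ge B$. It gives $\Gamma_M(n,m)<0$ for $m>M$, so $\Phi(M)\le M$.

For large $R$, define the staircase
$$b(n)=\min\big\{M,\ K-1+\lfloor n/(2R)\rfloor\big\}\,\mathbf 1\{n\ge2R\}.$$
Take $n\ge2R$ and $m=b(n)$, and apply Lemma 3. If $m=K$, use $b'=0$ and (1). If $m>K$, use the step $s_m$ placed where $b$ first reaches $m$, together with (6). In both cases,
$$\Gamma_b(n,m)\ge B-\max\{(K-1)/2,\ \delta_M\}-(B+M)z^R .$$
This is positive for large $R$, so $\Phi(b)\ge b$.

By (4), a threshold equilibrium lies between $b$ and the constant $M$. It equals $M$ at all large levels, so its size is $M$. The last assertion of the theorem follows by comparing the extreme equilibria with those just constructed. ∎

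### D. A bound that holds at every load

**Lemma 5.** *For every $M>K$, we have $\delta_M\ge\frac12(1-M^{-1/2})$.*

*Proof.* Generate the departures of the other occupants by thinning a Poisson process of *rings* of rate $(M-1)\nu$. Just after any ring, $I\ge1$.

A ring occurs before $T$ with probability $(M-1)/M$. Given this, the time $T_1$ of the last such ring and $T-T_1$ are independent exponentials of rates $\nu$ and $M\nu$. Let $P^*$ be the conditional probability that no arrival in $(T_1,T]$ leaves $N\ge0$. Only such an arrival can take seat $M$, so $\delta_M\ge(1-1/M)P^*$. It suffices to prove that $2(1+M^{-1/2})P^*\ge1$.

Removing services can only decrease $P^*$, so we may replace $\mu$ by $\lambda$. Define $x,v\in(0,1)$ by
$$(1-x)^2/x=1/a,\qquad (1-v)^2/v=M/a .$$
Then $P(N(T_1)=j)=\frac{1-x}{1+x}x^{|j|}$. Also, $v$ is the probability that the walk climbs one level within the time $T-T_1$.

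From level $-j<0$, the event defining $P^*$ has probability $1-v^j$. From level $0$, it has probability
$$1-\frac{\lambda(1+v)}{2\lambda+M\nu}=\frac{1-v}{1+v^2}\ge\frac{1-v}{2}.$$
Put $t=\sqrt{xv}$ and $g=1-t^2$. Summing over the nonpositive levels gives
$$2P^*\ge\frac{(1-v)\,[\,2x+(1-x)g\,]}{(1+x)g}.$$
Since $M^{-1/2}=\frac{(1-x)t}{(1-v)x}$, we have $(1-v)(1+M^{-1/2})=g+(1-x)(t-t^2)/x$. Multiplying these and dropping one positive term yields
$$2(1+M^{-1/2})P^*\ge\frac{2xg+(1-x)\,[\,g^2+2t(1-t)\,]}{(1+x)g}.$$
The right side is at least $1$, because $g-g^2=t^2(1+t)(1-t)\le2t(1-t)$. ∎

**Corollary 1.** *Assume A.1–A.3. If $B<1/2$, every equilibrium has size less than $(1-2B)^{-2}$. If $B\le(2-\sqrt2)/4$, the equilibrium is unique: a rational customer who finds the server busy enters the lounge if and only if it is empty.*

*Proof.* Here $K=1$, and the first claim follows from Theorem 2 and Lemma 5. In the second case $M_+=1$, so no higher seat is accepted, by Step 2 above. Lemma 1 gives $\Gamma_\sigma(n,1)>0$. ∎

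### E. High load factors

We now send the load to one while keeping the pessimists' rule unchanged:

**(HL)** $\nu\to0$ with $\mu,\alpha,A,B$ fixed, so that $\lambda=\mu-y\nu$ and $\beta/\nu$ is constant. The fraction $p$ may vary, subject to $k\to\infty$.

This combines the small-$\nu$ scaling of [1] with $\rho\to1$. Since $k=yp\rho/(1-\rho)$, the condition on $p$ says that $p\gg1-\rho$. In stationarity, $N/a$ converges in law to an exponential of rate $y$.

Let $X$ be the displacement of the free walk at time $T$. Then
$$E\,\zeta^X=\big[1+a(1-\zeta)+(a+y)(1-1/\zeta)\big]^{-1},\qquad z<\zeta<1/(\rho z). \tag{8}$$
So $P(X=j)$ is proportional to $(\rho z)^j$ for $j\ge0$ and to $z^{|j|}$ for $j\le0$. Under (HL) we have $1-z\sim a^{-1/2}$, and hence
$$\sqrt a\,P\big(X=\lfloor x\sqrt a\rfloor\big)\to\tfrac12e^{-|x|}\qquad(x\in\mathbb R). \tag{9}$$

**Lemma 6.** *Assume (HL).*

*(i) For fixed $M\ge K$, $d_M\to0$. For fixed $M>K$, $\delta_M\to\frac12(1-M^{-1/2})$.*

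*(ii) If $M/k\to r\in(0,1)$, then $d_M\to\frac r{1-r}$ and $\delta_M\to\frac r{1-r}+\frac12$.*

*Proof.* Consider $I$ under the constant threshold, and $(I-1)^+$ under the step. Each is dominated by an initially empty M/M/1 queue of load $(M-1)/k$. It is therefore dominated by a geometric variable of mean
$$(M-1)/(k-M+1). \tag{10}$$

(i) By (10), $d_M\to0$ and $\delta_M=P(I_T\ge1)+o(1)$. Use the rings of Lemma 5. If there is no ring, then $I_T=0$. Otherwise, consider the interval $(T_1,T]$.

By Donsker's theorem, $N(\cdot/\nu)/\sqrt a$ converges to a driftless Brownian motion of variance $2$. The maximum of the limit over the scaled interval is the sum of two independent variables. One has the density in (9), and the other is exponential of rate $\sqrt M$. So the maximum is negative with probability $\frac12\sqrt M/(1+\sqrt M)$, and is otherwise almost surely positive.

If it is positive, the limit is positive on a subinterval. Since $k\to\infty$, that subinterval contains $M$ rational arrivals with probability tending to one, and they fill the lounge. Thus
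$$\limsup\delta_M\le\frac{M-1}{M}\cdot\frac{\sqrt M}{2(1+\sqrt M)}=\tfrac12(1-M^{-1/2}).$$
Lemma 5 gives the matching lower bound.

(ii) Let $\mathcal G$ be the generator of $(N,I)$ without the tagged clock. For bounded $f$,
$$Ef(N_T,I_T)-f(0,0)=\nu^{-1}E\,\mathcal Gf(N_T,I_T).$$
Fix $j\ge0$ and take $f(n,i)=\varphi(n/\sqrt a)\mathbf 1\{i\le j\}$, where $\varphi$ is smooth with compact support in $\mathbb R\setminus\{0\}$. Eventually $M-j>K$, and then
$$\nu^{-1}\mathcal Gf=O(1)-(M-1-j)\,\varphi\big(\tfrac n{\sqrt a}\big)\mathbf 1\{i=j\}+k\,\varphi\big(\tfrac{n+1}{\sqrt a}\big)\chi_j(n+1)\mathbf 1\{i=j+1\}.$$
Here $\chi_j=1$, except that $\chi_0(x)=\mathbf 1\{x\ge0\}$ for the step threshold.

Divide by $k$. Every subsequential limit $(\Xi,J)$ of $(N_T/\sqrt a,I_T)$ satisfies
$$r\,E[\varphi(\Xi);J=j]=E[\varphi(\Xi)\chi_j(\Xi);J=j+1].$$
For the constant threshold, $J$ is therefore geometric with ratio $r$ on $\{0,1,\dots\}$. For the step, it has this law given $\Xi>0$, and this law shifted by one given $\Xi<0$. Each sign has probability $1/2$, by (9). The geometric domination gives tightness and convergence of the means. ∎

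**Theorem 3 [Two transitions].** *Under A.1–A.3 and (HL), the extreme sizes behave as follows. The equalities hold for all sufficiently small $\nu$.*

| Range of $B$ | Smallest size $M_-$ | Largest size $M_+$ |
|---|---|---|
| $0<B<\frac12$ | $=1$ | $=\lceil(1-2B)^{-2}\rceil-1$ |
| $B=\frac12$ | $=1$ | tends to $\infty$ and is $o(k)$ |
| $\frac12<B<1$ | $=\lceil B/(1-B)\rceil$ | $\sim\frac{2B-1}{2B+1}\,k$ |
| $B=1$ | $\sim\sqrt k$ | $\sim k/3$ |
| $B>1$ | $\sim\frac{B-1}{B}\,k$ | $\sim\frac{2B-1}{2B+1}\,k$ |

*Proof.* By (5) and Lemmas 5 and 6, for fixed $M$ the constants $e_M$ and $\delta_M$ converge from above to $M/(M+1)$ and $\frac12(1-M^{-1/2})$. For $M\sim rk$, they converge to $1/(1-r)$ and $1/(1-r)-\frac12$. Both are monotone in $M$, so Theorem 2 gives every entry except $M_-$ at $B=1$.

When $B=1$, we have $K=1$, and $e_M\ge1$ is equivalent to $Md_M\ge1$. Among the rings and rational arrivals before $T$, the last exists and is a ring with probability $(M-1)/(M+k)$. This is a lower bound for $d_M$, and (10) is an upper bound. So $Md_M\to x^2$ when $M\sim x\sqrt k$, and $M_-\sim\sqrt k$. ∎

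The two critical values have a simple reading when the lounge has many seats, but far fewer than $k$. A customer who takes a seat that nobody else would take leaves about one vacancy behind, so she needs $B>1$. A customer at the foot of a step is imitated if the queue grows, but not if it shrinks. She leaves about half a vacancy, so she needs $B>1/2$.

A large size could in principle reflect only rare states. The next theorem shows that the transitions are visible in stationarity. Let $H$ be the number of pessimists in the lounge.

**Theorem 4 [Takeover].** *Assume A.1–A.3 and (HL).*

*(i) If $B>1/2$, then $\liminf E[L]/k>0$ in the greatest equilibrium. If $B>1$, this holds uniformly over all equilibria.*

*(ii) If $B>1/2$, then $E[H]\to0$ uniformly over all equilibria.*

By Theorem 3, $E[L]=O(k)$ in all cases, and neither range of $B$ in (i) can be enlarged.

*Proof of (i).* The staircase in Theorem 2 rises too slowly for this purpose, so we build a steeper one.

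Fix $\varepsilon\in(0,1/4)$. Choose $\kappa$ with $\sum_{i\ge1}e^{-\kappa i/2}\le\varepsilon$. Then take any $c>0$ small enough that $c(y+1)\le\varepsilon$ and
$$(e^{\kappa c}-1)+(e^{\kappa(c-1)}-1)+c(e^\kappa-1)\le0. \tag{11}$$
We may assume $ck\ge K$. For $t\ge0$, define
$$h(x)=ck\,(1-e^{1-x/a}),\qquad b_t(n)=\big\lfloor(h(n)-t)^+\big\rfloor .$$
The function $(h-t)^+$ is nondecreasing, is $cp$-Lipschitz, is at most $ck$, and vanishes for $x\le a$.

*Step 1: the occupancy keeps up with the threshold.* Let $D$ be a Poisson process of rate $ck\nu$, independent of the arrivals and services. Generate from it, by thinning, all clock departures of untagged customers that occur while $L\le ck$. For a time interval $J$, put
$$Z(J)=cp\cdot\#\{\text{arrivals in }J\}+D(J)-\#\{\text{rational arrivals in }J\}.$$
Since $e^{\kappa cp}-1\le p(e^{\kappa c}-1)$, condition (11) implies $Ee^{\kappa Z(J)}\le1$. The maximal inequality for supermartingales, applied backwards from any fixed time $u$, gives
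$$P\Big(\sup_{s\le u}Z([s,u))>x\Big)\le e^{-\kappa x}. \tag{12}$$

Suppose that the rational customers use a strategy above $b_t$. Suppose also that time $u$ lies in a spell of $\{L<b_t(N)\}$ that began with a jump at time $s$. Every rational arrival in $[s,u]$ has then entered the lounge. No recall has occurred in $[s,u]$, since a recall leaves $L=N-1\ge b_t(N)$. As $L(s-)\ge b_t(N(s-))$, we obtain
$$b_t(N(u))-L(u)<1+Z([s,u]). \tag{13}$$

Now run the free system under $b_t$ from a state $(n,m)$ with $b_t(n)\le m\le ck$. Let $S$ be the time of the last rational arrival before $T$, or $0$ if there is none. Then $P(S=0)=1/(k+1)$ and $E\,D((S,T])\le c\le\varepsilon$.

Given $S>0$, the history before $S$ is distributed as the history before an independent exponential time of rate $\nu$. In particular, $N(S)$ is distributed as $n+X+1$. The arrival at $S$ contributes $cp-1$ to $Z$. So by (13), a shortfall $b_t(N(S))-L(S)\ge i\ge1$ forces $Z([s,S))>i/2$. By (12), the positive part of the shortfall has mean at most $\varepsilon$. Hence
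$$W_{b_t}(n,m)-m\ge\tfrac k{k+1}\big(E\,b_t(n+X+1)-m\big)-2\varepsilon. \tag{14}$$

*Step 2: the loss from rounding.* Suppose that $m=b_t(n)\ge1$, and choose $\xi\in(a,n]$ with $h(\xi)=m+t$. Let $U$ be uniform on $(0,1)$ and independent of $X$. Put
$$\gamma=h'(\xi)\in(0,c],\qquad Y=a\big(1-e^{-(X+U)/a}\big).$$
Then $h(n+X+1)\ge h(\xi+X+U)=m+t+\gamma Y$. Therefore, for $\eta\ge0$,
$$b_{t+\eta}(n+X+1)-m\ge\lfloor\gamma Y-\eta\rfloor .$$
By (8), $EY\to-(y+\frac12)$, so eventually $\gamma EY\ge-\varepsilon$. This gives $E\lfloor\gamma Y-\varepsilon\rfloor\ge-1-2\varepsilon$.

For $\eta=0$ we can do better. The function $\lfloor x\rfloor-x+\frac12$ is bounded, and it is odd off the integers. By (9) and a change of variables, the density of $Y/\sqrt a$ converges pointwise to $\frac12e^{-|x|}$. By Scheffé's lemma, it converges in $L^1$. Since the limit is symmetric,
$$E\big[\lfloor\gamma Y\rfloor-\gamma Y+\tfrac12\big]\to0\quad\text{uniformly in }\gamma>0 .$$
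So eventually $E\lfloor\gamma Y\rfloor\ge-\frac12-2\varepsilon$.

Combine these bounds with (14) for $b_{t+\eta}$. Then apply Lemma 3 with $M=\lfloor ck\rfloor$ and $R=\lfloor a/2\rfloor$; its error term tends to zero. For small $\nu$, uniformly over all $t$ and $n$ with $b_t(n)\ge1$, we get
$$\Gamma_{b_t}(n,b_t(n))\ge B-\tfrac12-5\varepsilon,\qquad \Gamma_{b_{t+\varepsilon}}(n,b_t(n))\ge B-1-5\varepsilon .$$

*Step 3: conclusion.* If $B>1/2$, take $5\varepsilon<B-\frac12$. Then $\Phi(b_0)\ge b_0$, so the greatest equilibrium lies above $b_0$ by (4).

If $B>1$, take $5\varepsilon<B-1$. Then $\Phi(b_{t+\varepsilon})\ge b_t$ for all $t\ge0$. Since $b_t=0$ for $t\ge ck$, repeated use of (3) shows that every equilibrium lies above $b_0$.

For any strategy above $b_0$, apply (12) and (13) in stationarity. They give $E(b_0(N)-L)^+\le1+1/\kappa$. Since $b_0(N)=0$ for $N\le a$,
$$E[L;N>a]\ge E\,b_0(N)-1-1/\kappa=\Big(\frac{c\,e^{-y}}{1+y}+o(1)\Big)k. \tag{15}$$

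*Proof of (ii).* Note that $B>1/2$ implies $K<2B$. Fix $\varepsilon>0$. Lemma 3 with $b=b'=0$, $M=K+1$ and $R=\lfloor\varepsilon a/2\rfloor$, together with (1), gives
$$\Gamma_0(n,m)\ge B-K/2-o(1)>0\qquad(n\ge\varepsilon a,\ m\le K+1).$$
By (3), rational customers accept all these seats in every equilibrium.

A pessimist enters only when $L<K$, so $H\le K$. Define
$$F=H+(K-L)^++\frac Kk\,(K+1-L)^+ .$$
Arrivals never increase $F$, and neither do recalls when $L>K+1$. In units of $\nu$, the clocks give $F$ a drift of at most
$$-H+K\mathbf 1\{L\le K\}+K(K+1)/k .$$
When $N\ge\varepsilon a$, rational arrivals add a drift of at most $-K\mathbf 1\{L\le K\}$.

Let $\varphi$ be smooth and nondecreasing, equal to $0$ on $[0,\varepsilon]$ and to $1$ on $[2\varepsilon,\infty)$. The drift of $\varphi(N/a)$ is $O(1/a)$. So the bounded function $\varphi(N/a)F$ has drift at most
$$-\varphi(N/a)H+K(K+1)/k+O(1/a).$$
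Its stationary mean drift is zero. Therefore
$$E[H]\le K\,P(N<2\varepsilon a)+o(1)\le2Ky\varepsilon+o(1).$$
Letting $\varepsilon\to0$ completes the proof. ∎

For comparison, suppose that there are no rational customers. When $N\ge\varepsilon a$, the function $(K-L)^+$ then has drift at most $K-a\mathbf 1\{L<K\}$, and the same argument gives $E[H]\to K$. So for $B>1/2$, a vanishing fraction of rational customers takes the pessimists from $K$ seats to none.

## V. Lounge design problem

The operator in [1] measures congestion by $G=E[Q^2+\omega L^2]$, with $\omega>0$. Without a lounge, the cost is $G_o=E[N^2]$. We let the operator limit the number of seats, so that only seats within the limit are offered.

**Corollary 2 [Value of the lounge].** *Assume A.1–A.3 and (HL), and fix $\omega>0$.*

*(i) If $B<1/2$, then $1-G/G_o\le O(1-\rho)$, whatever the capacity and the equilibrium.*

*(ii) If $B>1/2$, there are $c,c'>0$ such that, for small $\nu$, a lounge of $\lfloor ck\rfloor$ seats has an equilibrium with $1-G/G_o\ge c'p$. If $B>1$, the constants can be chosen so that this holds in every equilibrium of that lounge.*

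*Proof.* We have $G_o\sim2a^2/y^2$ and $G_o-G=E[2NL-(1+\omega)L^2]$.

(i) Step 2 of Theorem 2 uses only that an accepted seat has a nonnegative saving. So $L<(1-2B)^{-2}$ under any capacity, and $G_o-G\le O(a)$.

(ii) Replace $\Phi$ by $\min(\Phi,\lfloor ck\rfloor)$. Since $b_t\le ck$, the proof of (15) is unchanged. Using $L\le ck$ and $k\le a$, we get
$$G_o-G\ge ak\Big(\frac{2c\,e^{-y}}{1+y}-(1+\omega)c^2+o(1)\Big).$$
The bracket has a positive limit for small $c$, and $k/a=p$. ∎

With pessimists alone, $L\le K$, so the relative saving is $O(1-\rho)$ for every $B$. For $B>1$ and fixed $p>0$, a suitably large lounge instead removes a fixed share of the congestion cost.

## VI. Conclusions

Whether the lounge stays small at high load is decided by the constant $B$ that the pessimists themselves compute. Below $1/2$, it stays small whatever the fraction of rational customers. In the regime (HL), a value between $1/2$ and $1$ displaces the pessimists and allows both small and large equilibrium lounges. Above $1$, only large ones remain. The first transition lies inside the high-load region $\mu-\lambda\le\nu$ examined in [1].

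We have not found the limit of $E[L]/k$, or the growth rate of $M_+$ at $B=1/2$. Our proofs use uniform recall and exponential clocks, and other recall rules or lounge times remain open.

## References

[1] R. Sultana, K. Agarwal and V. Kavitha, "Queue or lounge: strategic design for strategic customers," arXiv:2504.19889, 2025.

[2] P. Naor, "The regulation of queue size by levying tolls," *Econometrica*, vol. 37, 1969.

[3] R. Hassin and M. Haviv, *To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems*. Kluwer, 2003.

[4] R. Hassin and M. Haviv, "Equilibrium threshold strategies: the case of queues with priorities," *Operations Research*, vol. 45, 1997.

[5] S. Cui, X. Su and S. Veeraraghavan, "A model of rational retrials in queues," *Operations Research*, vol. 67, 2019.

[6] R. Engel and R. Hassin, "Customer equilibrium in a single-server system with virtual and system queues," *Queueing Systems*, vol. 87, 2017.

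[7] S. Juneja and D. Manjunath, "To lounge or to queue up," *ACM SIGMETRICS Performance Evaluation Review*, vol. 44, 2016.

[8] J. Haltiwanger and M. Waldman, "Rational expectations and the limits of rationality: an analysis of heterogeneity," *American Economic Review*, vol. 75, 1985.

[9] K. Agarwal, K. Avrachenkov, V. Kavitha and R. Vyas, "Balancing rationality and social influence: Alpha-rational Nash equilibrium in games with herding," arXiv:2406.03928, 2024.

[10] R. Vyas, K. Das, V. Kavitha and S. Roy, "Multi-type random game dynamics: limits at discontinuities and cyclic limits," arXiv:2602.13032, 2026.

[11] A. Tarski, "A lattice-theoretical fixpoint theorem and its applications," *Pacific Journal of Mathematics*, vol. 5, 1955.

[12] P. Milgrom and J. Roberts, "Rationalizability, learning, and equilibrium in games with strategic complementarities," *Econometrica*, vol. 58, 1990.

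[13] D. Frankel and A. Pauzner, "Resolving indeterminacy in dynamic settings: the role of shocks," *Quarterly Journal of Economics*, vol. 115, 2000.

[14] K. Burdzy, D. M. Frankel and A. Pauzner, "Fast equilibrium selection by rational players living in a changing world," *Econometrica*, vol. 69, 2001.

[15] R. Hassin and M. Haviv, "Nash equilibrium and subgame perfection in observable queues," *Annals of Operations Research*, vol. 113, 2002.
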